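\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{myteo}{Theorem}
\newtheorem{mypro}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{mylem}{Lemma}
\newtheorem{myexe}{Example}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Minimum Distance, Packing Radius and the Size of a Code:
Linear versus Nonlinear Codes in Poset Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many words can a poset code have when its minimum distance, or its
packing radius, is prescribed, and do linear codes come close? We show that,
over any fixed finite field, the two versions of this question have opposite
answers.

For the minimum distance we prove a bound that holds for every poset on $n$
elements. If the Gilbert--Varshamov dimension is at most $K$, where
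$1\le K\le n$, then no code has more than $(2n/K)^{cK}$ words, with $c$
depending only on the field. At low rates this is the order of the
McEliece--Rodemich--Rumsey--Welch bound for the Hamming metric. The same bound
holds for the packing radius if $K$ is also at least the minimum discordancy
of every ideal.

Without that condition it fails. We construct posets of height two in which
nonlinear codes of positive rate have a packing radius that linear codes reach
only in bounded dimension. In these posets the Gilbert--Varshamov bound,
linear codes, arbitrary codes and Delsarte's linear program have four
different zero-rate thresholds.
\end{abstract}

\begin{IEEEkeywords}
Poset codes, packing radius, nonlinear codes, linear programming bound.
\end{IEEEkeywords}

\section{Introduction}

The minimum distance of a code measures the errors it detects, and the packing
radius measures the errors it corrects. In the Hamming metric the first
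determines the second. For the poset metrics of Brualdi, Graves and Lawrence
\cite{bgl}, this remains true only when the poset is hierarchical \cite{mpf}.
D'Oliveira and Firer \cite{df} identified the missing quantity. They showed
that the packing radius of a vector is the solution of a partitioning problem,
and expressed it through the weight of the vector and an invariant of its
ideal, the minimum discordancy.

Their work, like the later bounds in \cite{pf}, takes a linear code as given.
We ask how large a code with prescribed parameters can be, and whether it may
be taken linear. There are four natural numbers to compare:
\[ G\le L\le A\le D .\]
Here $G$ is the size guaranteed by the Gilbert--Varshamov argument, $L$ is the
size of the largest linear code, $A$ is the size of the largest code, and $D$
is Delsarte's linear programming bound \cite{del}. In the Hamming metric they
are close at low rates: if $G$ has rate $\rho$, then $D$ has rate
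$O(\rho\log(2/\rho))$ by the bound of McEliece, Rodemich, Rumsey and Welch
\cite{mrrw}.

Asymptotic bounds are also known for disjoint unions of equal chains
\cite{rt,bp}, where the linear programming method uses the association scheme
of \cite{ms}. Bounds based on the error-correction capability have been
obtained for the related weighted-Hamming metric \cite{brw}. We know of no
estimate like that of \cite{mrrw} for an arbitrary poset, which need have
neither symmetries nor a product structure. Our results come in two parts.

The first part concerns the minimum distance. For every poset on $n$ elements
and every integer $1\le K\le n$, we prove that
\[ G\le q^K \quad\Longrightarrow\quad D\le (2n/K)^{cK}, \]
where $c$ depends only on the field size $q$ (Theorem~\ref{t:main} and
Corollary~\ref{c:dist}). So the estimate $O(\rho\log(2/\rho))$ holds uniformly
over all posets, and codes of positive rate exist exactly when linear ones do.
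Our constant is large, and we do not improve the known bounds for the special
posets above. For the packing radius the same implication holds, provided that
$K$ is also at least the minimum discordancy of every ideal.

The second part shows that this proviso cannot be dropped. For every $q$ we
construct posets of height two in which each of $G,L,A,D$ falls from
exponential to bounded at a sharp value of the relative packing radius, and
the four values are distinct (Theorem~\ref{t:sep}). In particular, there is an
interval of relative radii in which nonlinear codes have positive rate and
linear codes have bounded dimension. The posets are built for this purpose,
and the interval is short. Linear codes are known to be insufficient in other
settings, such as network coding \cite{dfz}, but we know of no earlier
separation in rate for a poset metric.

\section{Preliminaries}

\subsection{The Poset Metric}

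Let $P=([n],\preceq)$ be a poset. An \textbf{ideal} is a subset closed
downwards, and $\langle X\rangle$ is the smallest ideal containing $X$. The
weight of $v\in\F^n$ is $\omega(v)=|\langle\supp v\rangle|$, and the distance
between $x$ and $y$ is $\omega(x-y)$. A \textbf{code} is any nonempty subset
of $\F^n$. Put
\[ B(r)=\{v:\omega(v)\le r\},\qquad S(r)=B(r)+B(r). \]
A code has minimum distance at least $d$ if and only if no difference of
distinct code-words lies in $B(d-1)$. It has packing radius at least $r$,
meaning that the balls of radius $r$ around its words are disjoint, if and
only if no such difference lies in $S(r)$.

We recall two formulas from \cite{df}, written in terms of ideals. The packing
radius $R(v)$ of a vector satisfies
\begin{equation}\label{e:R}
R(v)+1=\min\big\{\max\{|I|,|J|\}: I,J \text{ ideals},\ \supp v\subseteq I\cup J\big\},
\end{equation}
and $v\in S(r)$ if and only if $R(v)+1\le r$. The \textbf{minimum discordancy}
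$\Lambda^*(O)$ of an ideal $O$ is the least value of
$|I\cap J|+\big||I|-|J|\big|$ over pairs of ideals with $I\cup J=O$. Since
$2\max\{|I|,|J|\}=|I\cup J|+|I\cap J|+\big||I|-|J|\big|$, we have
\begin{equation}\label{e:disc}
2(R(v)+1)=\omega(v)+\Lambda^*(\langle\supp v\rangle).
\end{equation}
We write $\Lambda(P)$ for the largest value of $\Lambda^*(O)$ over the ideals
of $P$.

\subsection{Four Measures of Size}

Fix a nontrivial additive character $\psi$ of $\F$. Put $\theta=1-1/q$,
$\chi_\alpha(v)=\psi(\alpha\cdot v)$, and
\[ \phi(x)=\frac1{q-1}\sum_{c\ne0}\psi(cx)=
\begin{cases}1&\text{if }x=0,\\ -1/(q-1)&\text{if }x\ne0.\end{cases} \]
Writing $[\,\cdot\,]$ for the indicator of a statement, we have
$[x=0]=1/q+\theta\phi(x)$. A probability distribution $p$ on $\F^n$ is
\textbf{positive definite} if $\E_p\chi_\alpha$ is real and nonnegative for
every $\alpha$. Such a distribution satisfies $p(v)=p(-v)$.

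\begin{mydef}
A \textbf{forbidden set} is a set $F\subseteq\F^n$ that contains $0$ and is
closed under multiplication by scalars. A code \textbf{avoids} $F$ if no
difference of distinct code-words lies in $F$. We define:
\begin{itemize}
\item $G(F)=q^n/|F|$;
\item $L(F)$, the largest size of a linear code avoiding $F$;
\item $A(F)$, the largest size of a code avoiding $F$;
\item $D(F)$, the largest value of $1/p(0)$ over the positive definite
distributions $p$ that vanish on $F\setminus\{0\}$.
\end{itemize}
\end{mydef}

The number $D(F)$ is Delsarte's bound for the additive group of $\F^n$. When
$F$ is a Hamming ball, averaging over isometries gives the usual program in
Krawtchouk polynomials. The next lemma collects standard facts.

\begin{mylem}\label{l:basic}
We have $G(F)\le L(F)\le A(F)\le D(F)\le q^n$. Moreover, let $p$ be a
distribution and $\varepsilon=p(F)$.
\begin{enumerate}
\item If $p$ is uniform on a subspace, then $L(F)\ge1/\varepsilon$.
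\item If $p$ is the law of $X-X'$, with $X,X'$ independent and identically
distributed, then $A(F)\ge\lfloor\varepsilon^{-1/2}\rfloor$.
\item If $p$ is positive definite, then $D(F)\ge1/\varepsilon$.
\end{enumerate}
\end{mylem}

\begin{proof}
Let $C$ be maximal among the linear codes that avoid $F$ and lie in a subspace
$H$. Then $H=C+(F\cap H)$, which gives 1) and $G\le L$. For 2), take
$\lfloor\varepsilon^{-1/2}\rfloor$ independent copies of $X$ and apply the
union bound to the pairs. For 3), move all the mass of $F$ to $0$. This adds
$\sum_{v\in F}p(v)(1-\chi_\alpha(v))\ge0$ to $\E_p\chi_\alpha$.

The difference of two independent uniform words of a code $C$ has a positive
definite law with $p(0)=1/|C|$, so $A\le D$. Finally, a positive definite $p$
has $p(0)=q^{-n}\sum_\alpha\E_p\chi_\alpha\ge q^{-n}$.
\end{proof}

\section{The Bound for the Minimum Distance}

We bound $D(F)$ by finding a small set of characters on which a certain graph
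has a large eigenvalue. This is the spectral method of Friedman and Tillich
\cite{ft} and of Navon and Samorodnitsky \cite{ns}. In the Hamming metric the
eigenvalue can be computed. For a general poset we will instead deduce that it
is large from the volume of $F$ alone.

\subsection{The Spectral Method}

Fix vectors $\alpha_1,\dots,\alpha_M\in\F^n$. Given a probability vector
$y=(y_1,\dots,y_M)$, define a function $\Phi$, and an operator $T$ on
functions $g:\F^n\to\mathbb R$, by
\[ \Phi(v)=\sum_j y_j\,\phi(\alpha_j\cdot v),\qquad
(Tg)(\beta)=\sum_j\frac{y_j}{q-1}\sum_{c\ne0}g(\beta+c\alpha_j). \]
The matrix of $T$ is symmetric and nonnegative, and
\begin{equation}\label{e:mult}
\Phi\cdot\sum_\beta g(\beta)\chi_\beta=\sum_\beta (Tg)(\beta)\chi_\beta .
\end{equation}
For nonempty $V\subseteq\F^n$, let $\lambda(V)$ be the largest eigenvalue of
the submatrix of $T$ indexed by $V$. By the Perron--Frobenius theorem it is
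the operator norm of that submatrix, and it has a nonnegative eigenvector.

\begin{mylem}\label{l:spec}
If $s<\lambda(V)$ and $\Phi(v)\le s$ for every $v\notin F$, then
\[ D(F)\le |V|\,\frac{1-s}{\lambda(V)-s}. \]
\end{mylem}

\begin{proof}
Let $g$ be a nonnegative unit eigenvector for $\lambda=\lambda(V)$, extended
by zero outside $V$. Then $Tg\ge\lambda g$ everywhere. Put
$\Gamma=\sum_\beta g(\beta)\chi_\beta$ and $h=(\Phi-s)|\Gamma|^2$. By
\eqref{e:mult}, both $(\Phi-s)\Gamma$ and $\overline\Gamma$ are nonnegative
combinations of characters. Hence so is $h$, and its constant coefficient is
$\langle Tg-sg,g\rangle=\lambda-s$. Also $h\le0$ outside $F$. Thus every $p$
in the definition of $D(F)$ satisfies
\[ \lambda-s\le\E_ph\le p(0)h(0)=p(0)(1-s)\Big(\sum_\beta g(\beta)\Big)^2
\le p(0)(1-s)|V|. \qedhere \]
\end{proof}

It will be convenient to work with the square of the eigenvector.

\begin{mydef}
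The \textbf{overlap} of a distribution $\mu$ on $\F^n$ in the direction
$\alpha$ is
\[ Z_\mu(\alpha)=\frac1{q-1}\sum_{c\ne0}\sum_\beta
\sqrt{\mu(\beta)\mu(\beta+c\alpha)} . \]
\end{mydef}

The overlap lies in $[0,1]$, is concave in $\mu$, and does not change when
$\mu$ is translated. Consequently convolution never decreases it:
$Z_{\mu*\mu'}(\alpha)\ge Z_\mu(\alpha)$. Taking $g=\sqrt\mu$ in the Rayleigh
quotient gives
\begin{equation}\label{e:ray}
\lambda(V)=\max_{\mu\text{ supported on }V}\ \sum_jy_jZ_\mu(\alpha_j).
\end{equation}

\subsection{Dominating a Flat Distribution}

\begin{mydef}
Let $K$ be a positive integer. A random vector $X\in\F^n$ is
\textbf{$K$-flat} if $\Pr(X=v)\le q^{K-n}$ for every $v$.
\end{mydef}

Throughout this subsection $X$ is $K$-flat and
$b_j=\E\,\phi(\alpha_j\cdot X)$. We write $V_\ell$ for the set of linear
combinations of at most $\ell$ of the vectors $\alpha_j$. Our goal is a
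distribution on $V_\ell$, with $\ell=O(K)$, whose overlap in each direction
$\alpha_j$ is at least $b_j$. We first reach this goal up to a constant
factor.

\begin{mylem}\label{l:weak}
There is a distribution $\mu$ on $V_K$ with
$Z_\mu(\alpha_j)\ge b_j/\sqrt q$ for every $j$.
\end{mylem}

\begin{proof}
Fix $y$, and let $\delta$ be the indicator function of $\{0\}$. Since
$T^i\delta$ is supported on $V_i$, we have
$\|T^K\delta\|_2\le\lambda(V_K)^K$. Jensen's inequality, flatness,
\eqref{e:mult} and Parseval's identity give
\[ \Big(\sum_jy_jb_j\Big)^{2K}\le\E\,\Phi(X)^{2K}
\le q^{K-n}\sum_v\Phi(v)^{2K}=q^K\|T^K\delta\|_2^2\le q^K\lambda(V_K)^{2K}. \]
By \eqref{e:ray}, for every $y$ there is therefore a distribution $\mu$ on
$V_K$ such that
\[ \sum_jy_j\big(Z_\mu(\alpha_j)-b_j/\sqrt q\big)\ge0 . \]
The left side is continuous, concave in $\mu$ and linear in $y$. By the
minimax theorem one $\mu$ works for all $y$.
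\end{proof}

The factor $\sqrt q$ must be removed, since it would change the distance to
which our bound applies. We do this by convolution. The next lemma is a
$q$-ary relative of the inequality $Z(W^-)\ge Z(W)\sqrt{2-Z(W)^2}$ for
Bhattacharyya parameters in polar coding \cite{ku}.

\begin{mylem}\label{l:amp}
For every distribution $\mu$, vector $\alpha$ and integer $m\ge1$, the
$m$-fold convolution of $\mu$ satisfies
\[ Z_{\mu^{*m}}(\alpha)\ge\frac1{3q^2}\min\{1,\sqrt m\,Z_\mu(\alpha)\}. \]
\end{mylem}

\begin{proof}
We start in dimension one. For a distribution $p$ on $\F$, put
$\hat p(c)=\sum_xp(x)\psi(cx)$ and
\[ z(p)=\frac1{q-1}\sum_{x\ne x'}\sqrt{p(x)p(x')},\qquad
\kappa(p)=\sum_{x\ne x'}p(x)p(x')=\frac1q\sum_c\big(1-|\hat p(c)|^2\big). \]
Then $\sqrt{\kappa(p)}/(q-1)\le z(p)\le\sqrt{q\kappa(p)}$, the second
inequality by Cauchy--Schwarz. For $t_i\in[0,1]$ we have
$1-\prod_i(1-t_i)\ge\frac12\min\{1,\sum_it_i\}$. Apply this with
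$t_i=1-|\hat p_i(c)|^2$ and sum over $c$ to get
\[ \kappa(p_1*\dots*p_m)\ge\frac1{2q}\min\Big\{1,q\sum_i\kappa(p_i)\Big\}
\ge\frac1{2q}\min\Big\{1,\sum_iz(p_i)^2\Big\}. \]
Since $(q-1)\sqrt{2q}\le q^2$, it follows that
\begin{equation}\label{e:one}
z(p_1*\dots*p_m)\ge q^{-2}\min\Big\{1,\frac1{\sqrt m}\sum_iz(p_i)\Big\}.
\end{equation}

The lemma is trivial for $\alpha=0$. Otherwise choose a complement of the line
$\F\alpha$, and write a sample of $\mu$ as $\xi\alpha+\eta$ with $\eta$ in the
complement. Let $p_\eta$ be the conditional law of $\xi$ given $\eta$, so that
$Z_\mu(\alpha)=\E\,z(p_\eta)$. Take $m$ independent samples and condition on
$\eta_1,\dots,\eta_m$. Their sum then lies in one coset of the line, where its
law is $p_{\eta_1}*\dots*p_{\eta_m}$. By concavity and \eqref{e:one},
\[ Z_{\mu^{*m}}(\alpha)\ge q^{-2}\,\E\min\{1,Y\},\qquad
Y=\frac1{\sqrt m}\sum_iz(p_{\eta_i}). \]
Put $t=\E Y=\sqrt m\,Z_\mu(\alpha)$. The variables $z(p_{\eta_i})$ are
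independent and lie in $[0,1]$, so $\E Y^2\le t+t^2$. By Cauchy--Schwarz,
\[ t^2\le\E\frac{Y}{1+Y}\cdot\E\big(Y(1+Y)\big)\le(2t+t^2)\,\E\min\{1,Y\}. \]
Hence $\E\min\{1,Y\}\ge t/(2+t)\ge\min\{1,t\}/3$.
\end{proof}

This lemma only raises overlaps up to $1/(3q^2)$. The directions that need
more span a small subspace, by Chang's lemma \cite{ch}. We use the entropy
proof of \cite{imr}.

\begin{mylem}\label{l:chang}
If $\beta_1,\dots,\beta_t$ are linearly independent, then
$\sum_i\big(\Pr(\beta_i\cdot X=0)-1/q\big)^2\le qK/4$.
\end{mylem}

\begin{proof}
Each value of $(\beta_1\cdot X,\dots,\beta_t\cdot X)$ has probability at most
$q^{K-t}$, so this vector has entropy at least $(t-K)\ln q$. By Pinsker's
inequality, its $i$th coordinate has entropy at most
$\ln q-2(\Pr(\beta_i\cdot X=0)-1/q)^2$. Subadditivity bounds the sum in the
statement by $(K\ln q)/2$, and $\ln q\le q/2$.
\end{proof}

\begin{mypro}\label{p:dom}
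Let $\ell=18q^5K$. There is a distribution $\nu$ on $V_\ell$ with
$Z_\nu(\alpha_j)\ge b_j$ for every $j$. In particular,
$\lambda(V_\ell)\ge\E\,\Phi(X)$ for every $y$.
\end{mypro}

\begin{proof}
Take $\mu$ from Lemma~\ref{l:weak} and $m=9q^5$. Lemma~\ref{l:amp} gives
\[ Z_{\mu^{*m}}(\alpha_j)\ge\min\{1/(3q^2),\,b_j\}. \]
Let $W$ be the span of those $\alpha_j$ with $b_j>1/(3q^2)$. Each of them
satisfies $\Pr(\alpha_j\cdot X=0)-1/q=\theta b_j>1/(6q^2)$. Applying
Lemma~\ref{l:chang} to a basis chosen among them gives $\dim W\le9q^5K$.

Let $\nu$ be the convolution of $\mu^{*m}$ with the uniform distribution on
$W$. It is supported on $V_\ell$. Its overlap is $1$ in the directions of $W$,
and is at least that of $\mu^{*m}$ in the others. The last assertion follows
from \eqref{e:ray}.
\end{proof}

\subsection{The General Case}

We now return to the poset. The theorem applies to any forbidden set that is
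close to a ball.

\begin{myteo}\label{t:main}
For every $q$ there is a constant $c$ with the following property. Let $P$ be
a poset on $n$ elements, $F$ a forbidden set, and $1\le K\le n$ an integer.
Suppose that $G(F)\le q^K$, and that $\omega(u)\le\omega(v)+K$ whenever
$u\in F$ and $v\notin F$. Then
\[ D(F)\le(2n/K)^{cK}. \]
\end{myteo}

\begin{proof}
Put $t=8qK$. If $t>n$, the bound $D(F)\le q^n$ suffices, since $2n/K\ge2$. If
$F=\F^n$, then $D(F)=1$. Otherwise let $d$ be the least weight of a vector
outside $F$, so that $F\subseteq B(d+K)$.

\emph{A flat vector of small weight.} Let $\Omega$ consist of the last $t$
elements in a linear extension of $P$. Let $Y$ be uniform on $F$, and obtain
$X$ from $Y$ by setting the coordinates in $\Omega$ to zero. Then $Y$ is
$K$-flat and $X$ is $(K+t)$-flat. The complement of $\Omega$ is an ideal, so
\[ \omega(X)\le\omega(Y)-|\Omega\cap\supp Y|. \]
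Apply Lemma~\ref{l:chang} to $Y$ and the unit vectors indexed by $\Omega$. By
Cauchy--Schwarz,
\[ \E\,|\Omega\cap\supp Y|\ge\theta t-\sqrt{tqK/4}\ge(4-\sqrt2)qK\ge4K . \]
Therefore $\E\,\omega(X)\le d-3K$.

\emph{Approximating the weight.} Let $U_j=\{i:i\succeq j\}$. An element $j$
lies outside $\langle\supp v\rangle$ exactly when $v$ vanishes on $U_j$.
Choose $j\in[n]$ uniformly, and then $\alpha$ uniformly among the vectors with
support contained in $U_j$. For every $v$,
\[ \E_\alpha\,\phi(\alpha\cdot v)=1-\omega(v)/n . \]
As in \cite{ar}, we replace this average by a sample. Take
$M=\lceil2qn^3/K^2\rceil$ independent copies $\alpha_1,\dots,\alpha_M$ of
$\alpha$, and put $y_j=1/M$. By Hoeffding's inequality, the estimate
\begin{equation}\label{e:approx}
\big|\Phi(v)-(1-\omega(v)/n)\big|\le K/n
\end{equation}
fails for a given $v$ with probability at most
$2e^{-MK^2/(2n^2)}\le2e^{-qn}<q^{-n}$. Fix a sample for which
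\eqref{e:approx} holds for all $v$.

\emph{Conclusion.} Put $s=1-(d-K)/n$. By \eqref{e:approx}, we have
$\Phi\le s$ outside $F$, and $\E\,\Phi(X)\ge s+K/n$. Proposition~\ref{p:dom}
gives $\lambda(V_\ell)\ge s+K/n$ for $\ell=18q^5(8q+1)K$. By
Lemma~\ref{l:spec},
\[ D(F)\le\frac nK\,|V_\ell|\le\frac nK\binom{qM+\ell}{\ell}
\le\frac nK\Big(e\Big(1+\frac{qM}K\Big)\Big)^{\ell}
\le\frac nK\Big(4eq^2\,\frac{n^3}{K^3}\Big)^{\ell}. \]
This is at most $(2n/K)^{cK}$ for a suitable $c$ depending only on $q$.
\end{proof}

A ball satisfies the second hypothesis for every $K$. Together with
Lemma~\ref{l:basic}, this gives the result on the minimum distance.

\begin{mycor}\label{c:dist}
Let $P$ be any poset on $n$ elements and $1\le d\le n$. Put
$K=\lceil\log_qG(B(d-1))\rceil$. There is a linear code of dimension $K$ and
minimum distance at least $d$, and
\[ A(B(d-1))\le D(B(d-1))\le(2n/K)^{cK}. \]
\end{mycor}

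Thus, along any sequence of posets with $K/n\to\rho$, the optimal rate lies
between $\rho-o(1)$ and $c\rho\log_q(2/\rho)+o(1)$. In particular it tends to
zero if $\rho=0$.

\begin{myexe}
The logarithm cannot be removed from Corollary~\ref{c:dist}. Let $q=2$ and let
$P$ be an anti-chain. For $n=2^m-1$ and $d=2^{m-1}$ we have $K=1$, while the
simplex code has $n+1$ words. For small positive $\rho$, Samorodnitsky's lower
bound \cite{sam} shows that the rate of $D$ has order $\rho\log(1/\rho)$.
\end{myexe}

For the packing radius we obtain two statements. The first requires small
discordancy, and the second gives up half of the radius.

\begin{mycor}\label{c:rad}
Let $P$ be any poset on $n$ elements, and let $r\ge0$ and $1\le K\le n$ be
integers. Then $D(S(r))\le(2n/K)^{cK}$ under either of the following
conditions:
\begin{enumerate}
\item $G(S(r))\le q^K$ and $\Lambda(P)\le K$;
\item $G(S(\lfloor r/2\rfloor))\le q^K$.
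\end{enumerate}
\end{mycor}

\begin{proof}
Vectors in $S(r)$ have weight at most $2r$. By \eqref{e:disc}, vectors outside
$S(r)$ have weight greater than $2r-\Lambda(P)$. So under 1) the theorem
applies to $S(r)$. Under 2), apply it to $B(r)$ and use
$S(\lfloor r/2\rfloor)\subseteq B(r)\subseteq S(r)$.
\end{proof}

\begin{myexe}
Suppose that every connected component of $P$ has at most $s$ elements. Split
an ideal along these components, and give each piece in turn to the currently
smaller of two sides. This shows that $\Lambda(P)\le s$. Hence, if $s=o(n)$, a
packing radius attained by codes of positive rate is also attained by linear
codes of positive rate.
\end{myexe}

\section{The Packing Radius of Nonlinear Codes}

The proof of Theorem~\ref{t:main} used that $n-\omega$ is a nonnegative
combination of characters. We now build posets in which the intersection
$I\cap J$ in the discordancy contributes terms of the opposite sign.

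\subsection{The Posets}

Fix $k\ge2$. The \textbf{block} $Q$ is a poset with the following elements:
\begin{itemize}
\item maximal elements $0,1,\dots,k$, which we call \textbf{tops};
\item for each $1\le i\le k$, one element lying below exactly $0$ and $i$;
\item for each $1\le i<j\le k$, a set of $q-1$ elements, each lying below
exactly $i$ and $j$;
\item $4b$ isolated elements, where $b=2k+1+(q-1)\binom k2$ counts the
elements of the first three kinds.
\end{itemize}
The poset $P_N$ consists of $N$ disjoint copies of $Q$ and two sets $H_0,H_1$
of $3bN$ minimal elements each. Every element of $H_0$ lies below all copies
of $0$. Every element of $H_1$ lies below all copies of $1,\dots,k$. There are
no other relations. Thus $P_N$ has height two and $n=11bN$ elements.

\begin{mydef}
The \textbf{cost} of $v\in\F^Q$ is
\[ f(v)=\omega_Q(v)+\sum_{i=1}^k[v_0\ne0][v_i\ne0], \]
where $\omega_Q$ is the weight in $Q$. The cost $f(v)$ of $v\in\F^{P_N}$ is
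the sum of the costs of its $N$ blocks.
\end{mydef}

The cost of a block is at most $6b$. It does not decrease when the support
grows, and it increases when a top is added to the support.

\begin{mylem}\label{l:rad}
Every $v\in\F^{P_N}$ satisfies
\[ R(v)+1\le3bN+\max\{bN,\lceil f(v)/2\rceil\}. \]
If $\supp v$ contains a copy of $0$ and a copy of $1$, then
$R(v)+1\ge3bN+f(v)/2$.
\end{mylem}

\begin{proof}
Let $I_0$ be the ideal generated by $H_0$ and the copies of $0$ in $\supp v$.
Let $I_1$ be the ideal generated by $H_1$ and the other tops in $\supp v$.
Each has at most $4bN$ elements. The set $E=\supp v\setminus(I_0\cup I_1)$
consists of minimal elements. The second term of the cost counts
$I_0\cap I_1$, so
\[ |I_0|+|I_1|+|E|=6bN+f(v). \]
Add the elements of $E$ one at a time to the currently smaller ideal. At the
end, either the larger ideal has received nothing or the sizes differ by at
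most one. By \eqref{e:R}, this proves the upper bound.

For the lower bound, let ideals $I,J$ cover $\supp v$. If one of them contains
both a copy of $0$ and a copy of another top, then it contains $H_0\cup H_1$,
and its size is at least $6bN\ge3bN+f(v)/2$. Otherwise, after exchanging their
names if necessary, $I\supseteq I_0$ and $J\supseteq I_1$. Then
$|I|+|J|\ge6bN+f(v)$.
\end{proof}

\subsection{The Average Cost of a Block}

Consider four nested compact classes of distributions on $\F^Q$:
\begin{itemize}
\item $\mathcal P_G$ contains only the uniform distribution;
\item $\mathcal P_L$ consists of the uniform distributions on additive
subgroups;
\item $\mathcal P_A$ consists of the laws of $X-X'$, with $X,X'$ independent
and identically distributed;
\item $\mathcal P_D$ consists of the positive definite distributions.
\end{itemize}
Let $m_G\le m_L\le m_A\le m_D$ be the maxima of $\E_pf$ over these classes. We
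will show that they are distinct for a suitable $k$. For tops $i\ne j$, put
\[ \sigma_i=\E_p\phi(v_i),\qquad\sigma_{ij}=\E_p\,\phi(v_i)\phi(v_j),\qquad
\Psi(p)=\sum_{i=1}^k\sigma_{0i}-\sum_{1\le i<j\le k}\sigma_{ij}. \]
All $\sigma_i$ and $\sigma_{ij}$ are nonnegative when $p\in\mathcal P_D$.

\begin{mylem}\label{l:cost}
There are constants $w_0,\dots,w_k\in(0,k+1]$ such that every
$p\in\mathcal P_D$ satisfies
\[ \E_pf\le m_G+\theta^3\Psi(p)-\sum_{i=0}^kw_i\sigma_i . \]
Equality holds if the coordinates other than the tops are jointly uniform and
independent of the tops.
\end{mylem}

\begin{proof}
Let $\pi(U)$ be the probability that $v$ vanishes on $U$. It equals
$q^{-|U|}\sum_{\supp\alpha\subseteq U}\E_p\chi_\alpha$. Hence
$\pi(U\cup\{x\})\ge\pi(U)/q$, with equality when $v_x$ is uniform and
independent of the coordinates in $U$.

An isolated element therefore contributes at most $\theta$ to $\E_p\omega_Q$.
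A top $i$ contributes $\theta(1-\sigma_i)$. An element below $i$ and $j$
contributes at most
\[ 1-\frac{\pi(\{i,j\})}q
=1-\frac1{q^3}-\frac\theta{q^2}(\sigma_i+\sigma_j)-\frac{\theta^2}q\sigma_{ij}. \]
Finally,
$\E_p[v_0\ne0][v_i\ne0]=\theta^2(1-\sigma_0-\sigma_i+\sigma_{0i})$.

Add these expressions. The constant term is $m_G$. The coefficient of
$\sigma_{0i}$ is $\theta^2-\theta^2/q=\theta^3$, and that of $\sigma_{ij}$ for
$i,j\ge1$ is $-(q-1)\theta^2/q=-\theta^3$. The remaining coefficients give
\[ w_0=\theta+k(\theta^2+\theta/q^2),\qquad
w_i=\theta+(\theta^2+\theta/q^2)+(k-1)\theta^2/q\quad(i\ge1). \]
These are at most $k+1$, because $\theta^2+\theta/q^2\le1$.
\end{proof}

In the examples below we describe only the tops. The other coordinates are
taken uniform and independent, so that equality holds in Lemma~\ref{l:cost}.

On a subgroup, two characters are either equal or orthogonal. This is what
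limits linear codes.

\begin{mylem}\label{l:lin}
We have $m_L=m_G+\theta^3/(q-1)$. This value is attained by the subspace
$\{v:v_0=v_1\}$.
\end{mylem}

\begin{proof}
On this subspace $\sigma_{01}=1/(q-1)$, and every other $\sigma_i$ and
$\sigma_{ij}$ vanishes. So the value is attained.

Now let $p$ be uniform on an additive subgroup $H$. Suppose that the
projection of $H$ on a top $i$ is not all of $\F$. Choose an additive
complement of that projection, and add an independent uniform element of the
complement to $v_i$. The result is uniform on a subgroup, and the support can
only grow. We may therefore assume that all these projections are onto.

For each top $i$, the maps $v\mapsto\psi(cv_i)$ with $c\ne0$ then form a set
$\mathcal X_i$ of $q-1$ distinct characters of $H$. Orthogonality gives
$\sigma_{ij}=|\mathcal X_i\cap\mathcal X_j|/(q-1)^2$. Let $t_\chi$ be the
number of $i\ge1$ with $\chi\in\mathcal X_i$. Since $t-\binom t2\le1$ for every
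integer $t\ge0$,
\[ \Psi(p)\le\frac1{(q-1)^2}\sum_{\chi\in\mathcal X_0}
\Big(t_\chi-\binom{t_\chi}2\Big)\le\frac1{q-1}. \]
Lemma~\ref{l:cost} finishes the proof.
\end{proof}

In a nonlinear code, one coordinate can be weakly correlated with many others
that are nearly uncorrelated among themselves.

\begin{mylem}\label{l:non}
Let $0\le u\le k$ be an integer with $u\equiv k\pmod q$. Then
\[ \frac{\theta^3}{q-1}\Big(\frac{u^2}k-\frac{(u^2-k)^2}{2k(k-1)}\Big)
\le m_A-m_G\le\frac32\,\theta^3 . \]
\end{mylem}

\begin{proof}
If $p$ is the law of $X-X'$, expanding $\phi$ gives
\begin{equation}\label{e:sig}
\sigma_{ij}=\frac1{(q-1)^2}\sum_{c,c'\ne0}\big|\E\,\psi(cX_i-c'X_j)\big|^2 .
\end{equation}

For the lower bound, choose $X_0$ uniformly. Let $(X_1,\dots,X_k)$ be a uniform
ordering of the multiset made of $(k-u)/q$ copies of every symbol and $u$
further copies of $X_0$. This law is invariant under all permutations of the
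symbols. Hence every $\sigma_i$ vanishes, and the law of $(X_i,X_j)$ is an
affine combination of the uniform distributions on the diagonal and on
$\F^2$. The coefficient of the diagonal is $\rho_{ij}=\E\,\phi(X_i-X_j)$, so
\eqref{e:sig} gives $\sigma_{ij}=\rho_{ij}^2/(q-1)$.

Since $\sum_x\phi(x)=0$, we always have
\[ \sum_{i=1}^k\phi(X_i-X_0)=u,\qquad\sum_{i,j=1}^k\phi(X_i-X_j)=u^2 . \]
Therefore $\rho_{0i}=u/k$, and $\rho_{ij}=(u^2-k)/(k(k-1))$ for distinct
$i,j\ge1$. Substituting in Lemma~\ref{l:cost} gives the lower bound.

For the upper bound we argue as in Bellman's extension of Bessel's inequality
\cite{bel}. Let $X$ be arbitrary, and put
$x=\sum_{1\le i<j\le k}\sigma_{ij}$. The random variables $\psi(cX_i)$, for
$c\ne0$ and $i\ge1$, are unit vectors in $L^2$. Their Gram matrix has $k$
diagonal blocks, each of norm at most $q-1$. By \eqref{e:sig}, the rest of the
matrix has Frobenius norm $(q-1)\sqrt{2x}$. So its operator norm is at most
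$(q-1)(1+\sqrt{2x})$.

This norm bounds the sum of the squared moduli of the inner products of these
vectors with any unit vector. Apply this to the $q-1$ vectors $\psi(cX_0)$ and
use \eqref{e:sig}. We get $\sum_i\sigma_{0i}\le1+\sqrt{2x}$, and so
$\Psi(p)\le1+\sqrt{2x}-x\le3/2$.
\end{proof}

The linear program does not see this last restriction.

\begin{mylem}\label{l:lp}
For fixed $q$, we have $m_D-m_G\to\infty$ as $k\to\infty$.
\end{mylem}

\begin{proof}
Write $\phi_i=\phi(v_i)$ and $Y=k^{-3/4}\sum_{i=1}^k\phi_i$. Let $p$ be
proportional to
\[ 1+\phi_0Y+Y^4 . \]
This function is positive, because $|\phi_0|\le1$ and $1-|y|+y^4>0$ for all
real $y$. It is a nonnegative combination of characters, so
$p\in\mathcal P_D$.

Let $\E$ denote the uniform average. Under it the $\phi_i$ are independent,
with mean $0$ and variance $1/(q-1)$. A monomial in which some index occurs
exactly once has mean zero. Counting the other monomials gives, for distinct
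$i,j\ge1$,
\[ \E Y^4=O(k^{-1}),\qquad\E\,\phi_iY^4=O(k^{-2}),\qquad
\E\,\phi_i\phi_jY^4=O(k^{-2}). \]
Thus $\sigma_0=0$, $\sigma_i=O(k^{-2})$, $\sigma_{ij}=O(k^{-2})$, and
\[ \sigma_{0i}=\frac{k^{-3/4}}{(q-1)^2(1+\E Y^4)}. \]
By the equality case of Lemma~\ref{l:cost},
$\E_pf=m_G+\theta^3k^{1/4}/(q-1)^2-O(1)$.
\end{proof}

\subsection{The Four Thresholds}

It remains to pass from one block to $P_N$. We use Plotkin's averaging argument
in one direction and random coding in the other. For arbitrary codes this is a
simple instance of the principle of Wang, Budkuley, Bogdanov and Jaggi
\cite{wbbj} (see also \cite{zbj}) that zero-rate thresholds are governed by
mixtures of laws of independent, identically distributed pairs.

\begin{mypro}\label{p:thr}
Fix $q$ and $k$. Let $E$ be one of $G,L,A,D$, and put
$\tau_E=(6b+m_E)/(22b)$. Fix $\tau\ge0$, and consider $P_N$ with
$r=\lfloor\tau n\rfloor$.
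\begin{enumerate}
\item If $\tau>\tau_E$, then $E(S(r))$ is bounded as $N\to\infty$. For $E=L$
the bound holds for all additive codes.
\item If $\tau<\tau_E$, then $E(S(r))\ge q^{\gamma n}$ for some $\gamma>0$ and
all large $N$.
\end{enumerate}
\end{mypro}

\begin{proof}
Write $m=m_E$, so that $\tau_En=3bN+mN/2$. Note that
$m\ge m_G\ge5b\theta>2b$.

1) For some $\eta>0$ and all large $N$ we have
$r\ge3bN+(m+\eta)N/2>4bN$. By Lemma~\ref{l:rad}, every $v\notin S(r)$ has
$f(v)>(m+\eta)N$. For $E=G$, Markov's inequality gives
$G(S(r))\le1+m/\eta$.

For $E=L$ or $E=A$, let $p$ be the law of the difference of two independent
uniform words of an additive or arbitrary code avoiding $S(r)$, respectively.
For $E=D$, let $p$ be any distribution in the definition of $D(S(r))$. In each
case the marginal of $p$ on every block lies in $\mathcal P_E$. Hence
\[ (1-p(0))(m+\eta)N\le\E_pf\le mN, \]
and therefore
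\begin{equation}\label{e:plot}
1/p(0)\le1+m/\eta .
\end{equation}

2) Take $p\in\mathcal P_E$ with $\E_pf=m$. For $E=L$ use the subspace of
Lemma~\ref{l:lin}. Under $p$, each top is nonzero with positive probability.
Otherwise we could make that coordinate uniform and independent, which
preserves the class and increases the cost.

Draw the $N$ blocks of $v$ independently from $p$, and the coordinates in
$H_0\cup H_1$ uniformly and independently. By Hoeffding's inequality, except
with exponentially small probability, $3bN+f(v)/2>r$ and $\supp v$ contains
copies of both $0$ and $1$. By Lemma~\ref{l:rad}, $\Pr(v\in S(r))$ is thus
exponentially small. For $E=G$ this is the claim. For $E=L,A,D$, apply parts
1), 2), 3) of Lemma~\ref{l:basic} to the law of $v$.
\end{proof}

\begin{myteo}\label{t:sep}
For every prime power $q$ there are a sequence of posets of height two, of
sizes $n\to\infty$, and constants
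\[ 0<\tau_G<\tau_L<\tau_A<\tau_D<1 \]
such that, for each $E\in\{G,L,A,D\}$, the number
$E(S(\lfloor\tau n\rfloor))$ is exponential in $n$ when $0\le\tau<\tau_E$ and
bounded when $\tau>\tau_E$.

In particular, for $\tau_L<\tau<\tau_A$ there are codes of packing radius at
least $\lfloor\tau n\rfloor$ and rate bounded away from zero, while all linear
or additive codes of that packing radius have bounded size.
\end{myteo}

\begin{proof}
Take $u=2qt$ and $k=2q^2t^2$, with $t$ a large integer. Lemma~\ref{l:lin} gives
$m_G<m_L$. Since $u^2=2k$, the expression in parentheses in Lemma~\ref{l:non}
equals $2-k/(2(k-1))>1$. Hence $m_L<m_A$. For large $t$, Lemmas \ref{l:non}
and~\ref{l:lp} give $m_A<m_D$. Also $m_D\le6b$, so $\tau_D<1$. Now apply
Proposition~\ref{p:thr}.
\end{proof}

Only the last inequality needed a large block. Linear and nonlinear codes are
already separated by a small one.

\begin{myexe}
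Let $q=2$, $k=5$ and $u=3$. Apart from its isolated elements, $Q$ consists of
the six vertices of a complete graph placed above its fifteen edges. Here
$b=21$, $n=231N$ and
\[ m_G=\frac{84+6}2+15\cdot\frac78+\frac54=59.375,\qquad
m_L=59.5,\qquad m_A\ge59.55 . \]
Let $N$ be a multiple of $100$ and $r=92.77N$. Since
$\tau_An\ge92.775N$, there are codes of packing radius at least $r$ with
exponentially many words. For a linear code of that packing radius,
\eqref{e:plot} holds with $\eta=0.04$. Such a code has fewer than $1489$
words, so its dimension is at most $10$, however large $N$ is.
\end{myexe}

By Corollary~\ref{c:rad}, whenever codes of positive rate have packing radius
$r$ in some sequence of posets, linear codes of positive rate have packing
radius at least $\lfloor r/2\rfloor$. By Theorem~\ref{t:sep}, the factor $1/2$
cannot be raised to $1-o(1)$. We do not know the best factor.

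\end{document}
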